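# A Sharp Convergence Threshold and an Undecidability Theorem for a Modified Levenberg-Marquardt Method at Isolated Singular Solutions

Claude

*Autonomous unpublished manuscript*

Du and Gao solve equations with finitely many maximum functions by a Levenberg-Marquardt method that damps each variable by its own residual. They prove local convergence under a nonsingularity assumption. We study how far this assumption can be weakened when exact full steps are taken. To each solution we attach a *kernel gap* $\Delta$, which is infinite under their assumption and at most $\sqrt2$ when finite. Suppose that the pieces have Lipschitz gradients and that the damping matrices are positive definite, of the order of the residual, and of condition number at most $\kappa$. Then $\Delta>2(\kappa-1)/(\kappa+1)$ implies local Q-linear convergence. Examples with affine pieces show that this threshold is sharp when the dimension is unrestricted. For every rational $\kappa>1$, local convergence is undecidable for rational affine pieces in eleven variables. We also give a planar system on which, for any fixed positive parameters, the method fails to converge from almost every starting point, although the classical method converges from all of them.

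## 1. Introduction

Complementarity problems and optimality systems often lead to equations of the form

$$H(x)=(f_1(x),\dots,f_n(x))^T=0,\qquad f_i(x)=\max_{j\in J_i}f_{ij}(x),\tag{1.1}$$

with finite sets $J_i$ and continuously differentiable *pieces* $f_{ij}:R^n\to R$. Following Gao [2], let $\partial_\star H(x)$ be the set of matrices whose $i$th row is the gradient of a piece of $f_i$ that is active at $x$. Du and Gao [1] introduced the iteration

$$x_{k+1}=x_k-(V_k^TV_k+D_k)^{-1}V_k^TH(x_k),\qquad V_k\in\partial_\star H(x_k),\tag{1.2}$$

with the damping

$$D_k=\operatorname{diag}\big(\lambda_i^{(k)}f_i(x_k)\big).\tag{1.3}$$

The classical method has $D_k=\sigma_kI$. Their Theorem 3.1 gives local Q-linear convergence at a solution $x^\star$ when every matrix in $\partial_\star H(x^\star)$ is nonsingular. Their numerical example, however, is singular, and their Theorem 3.2 is printed without the hypothesis. This raises the question of what can replace it.

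For smooth equations, a local error bound replaces nonsingularity when the damping is scalar [3, 4] or a multiple of a suitable fixed matrix [5]. Piecewise smooth extensions are surveyed in [6]. Linear convergence at sharp nonsmooth minima goes back to Polyak [7], and [8] proves it for a Levenberg-Marquardt subgradient method with scalar damping. One might therefore expect an error bound to suffice whenever (1.3) is nearly scalar. We show that it does not, even at an isolated solution.

Theorems 3.1 and 3.2 find the sharp dimension-independent threshold in terms of the kernel gap and the condition number of the damping. Theorem 3.3 shows that no decidable condition on the data is both necessary and sufficient for local convergence, however close to scalar the damping is required to be. All results concern exact full steps, and not the globalized methods of [9].

Examples of divergence for Gauss-Newton methods with line searches are due to Mascarenhas [10]. The closest work on decidability is that of Blondel, Bournez, Koiran, and Tsitsiklis [11], who used Hooper's theorem [12] to treat stability of general piecewise affine maps; see also [13] for model predictive control. We borrow their encoding of machines. The new task is to run it inside the fixed iteration (1.2), with convex residuals, arbitrarily near the solution. We know of no earlier threshold or undecidability result for (1.2)–(1.3).

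Section 2 contains definitions and lemmas. Section 3 proves the three theorems, and Section 4 gives the planar example.

## 2. Preliminaries

Norms are Euclidean unless marked otherwise. An iteration that reaches a solution stays there. The method is *locally convergent* at $x^\star$ if all its sequences starting near $x^\star$ converge to $x^\star$, for all choices of $V_k$. *Unit parameters* means $\lambda_i^{(k)}=1$.

**Definition 2.1.** Let $H'(x^\star;h)$ be the directional derivative. The *kernel gap* at a solution $x^\star$ is

$$\Delta=\min\{\|h-v\| : \|h\|=\|v\|=1,\ V\in\partial_\star H(x^\star),\ Vh=H'(x^\star;h),\ Vv=0\},\tag{2.1}$$

where $\min\emptyset=\infty$.

The assumption of [1] gives $\Delta=\infty$. A finite gap is at most $\sqrt2$, since $v$ may be replaced by $-v$. Moreover, $\Delta>0$ exactly when $H'(x^\star;h)\ne0$ for all $h\neq0$. This is equivalent to an error bound $\|H(x)\|\ge c\|x-x^\star\|$ near $x^\star$, with $c>0$.

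**Lemma 2.2.** *Let $V\neq0$ have least positive singular value $\sigma$. Let $D$ be symmetric positive definite with condition number at most $\kappa$, and let $P$ be the $D$-orthogonal projection onto $\ker V$. Then $x_+=(V^TV+D)^{-1}Dx$ satisfies*

$$\|x_+\|\le\sqrt\kappa\,\|x\|,\qquad \|x_+-Px\|\le\sqrt\kappa\,\sigma^{-2}\|D\|\,\|x\|.$$

*Proof.* Put $W=VD^{-1/2}$. Then $D^{1/2}x_+=(W^TW+I)^{-1}D^{1/2}x$, and $D^{1/2}Px$ is the orthogonal projection of $D^{1/2}x$ onto $\ker W$. The positive eigenvalues of $W^TW$ are at least $\sigma^2/\|D\|$. Both bounds follow. □

**Definition 2.3.** System (1.1) is a *$\kappa$-system* if its pieces are affine, $H(0)=0$, and

$$0<\max_if_i(x)\le\kappa\min_if_i(x)\qquad(x\ne0).$$

It is *homogeneous* if its pieces are linear.

The only solution of a $\kappa$-system is $0$, and its gap is positive. For a homogeneous $\kappa$-system and $V\in\partial_\star H(0)$, let $\Phi_V(x)$ be the $\operatorname{diag}(f_i(x))$-orthogonal projection of $x$ onto $\ker V$. This map is positively homogeneous and locally Lipschitz away from $0$, so it is Lipschitz. If $V\in\partial_\star H(x)$, then $H(x)=Vx$. By Lemma 2.2, a step with unit parameters therefore satisfies

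$$\|x_+\|\le\sqrt\kappa\,\|x\|,\qquad x_+=\Phi_V(x)+O(\|x\|^2).\tag{2.2}$$

**Definition 2.4.** Fix a homogeneous $\kappa$-system, numbers $1<\gamma\le\Lambda<\gamma^2$ and $C\ge1$, and a nonzero linear form $\tau$. A *chain of length $N$* consists of subspaces $K_0,\dots,K_N$, points $\bar x_k\in K_k$, and linear maps $P_k:K_k\to K_{k+1}$ with $P_k\bar x_k=\bar x_{k+1}$, subject to the following conditions.

(a) For $k<N$, the set $\partial_\star H$ is a fixed singleton $\{V_k\}$ on the ball $O_k$ of radius $\gamma^k/C$ about $\bar x_k$. Also $\ker V_k=K_{k+1}$, and $\Phi_{V_k}=P_k$ on $O_k\cap K_k$.

(b) $\|\bar x_k\|\le C\gamma^k$, and $\|P_{k-1}\cdots P_j\|\le C\Lambda^{k-j}$ for $j<k$.

(c) $\tau(\bar x_N)=\gamma^N$, and $\tau(\bar x_k)\le\gamma^{N-1}$ for $k<N$.

The next lemma turns chains into nonconvergent sequences.

**Lemma 2.5.** *Let $H^0$ be a homogeneous $\kappa'$-system with $n\ge2$ and $\kappa'<\kappa$, and fix $\gamma,\Lambda,C,\tau$. By adding pieces that are inactive near $0$, one obtains a $\kappa$-system $H$ with the following property. Whenever $H^0$ has a chain of length $N$, the method for $H$ with unit parameters fails to converge from some $x_0$ with $\|x_0\|\le C\gamma^{-N}$. If $H^0,\tau$ are rational and $\gamma,\Lambda,C$ are algebraic, a rational $H$ can be computed.*

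*Proof.* Implied constants are independent of the chain, of $N$, and of a small number $\varepsilon\in(0,1]$. Put $t=\varepsilon\gamma^{-N}$, and run the method for $H^0$ from $x_0=v_0=t\bar x_0$. Let $v_{j+1}=\Phi_{V_j}(x_j)\in K_{j+1}$.

Suppose that $x_j,v_j\in tO_j$ for all $j<k$. For these $j$, (2.2) and the Lipschitz property give

$$x_{j+1}-v_{j+1}=O(t^2\gamma^{2j}),\qquad v_{j+1}-P_jv_j=\Phi_{V_j}(x_j)-\Phi_{V_j}(v_j)=O(t^2\gamma^{2j}).$$

Since $\Lambda<\gamma^2$, condition (b) yields

$$\|v_k-t\bar x_k\|+\|x_k-t\bar x_k\|=O\Big(\sum_{j<k}\Lambda^{k-1-j}t^2\gamma^{2j}\Big)=O(t^2\gamma^{2k})=O(\varepsilon t\gamma^k).$$

For small $\varepsilon$ the induction therefore continues to $k=N$, and

$$\|x_k\|\le2C\varepsilon,\qquad\tau(x_N)=\varepsilon+O(\varepsilon^2),\qquad \max_{k<N}\tau(x_k)\le\varepsilon/\gamma+O(\varepsilon^2).\tag{2.3}$$

We now trap this sequence. Choose $\vartheta\in(1/\gamma,1)$ and a linear form $\pi$, linearly independent of $\tau$, with $\|\pi\|\le1/(4C)$. Choose points $a,b$ with $\tau(a)=\pi(a)=1$, $\tau(b)=\vartheta$, and $\pi(b)=2$. Add to the $i$th maximum the pieces

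$$T_i(x)=M\tau(x-\varepsilon b)+\eta(x-\varepsilon b)_i,\qquad T_i'(x)=M\pi(x-\varepsilon a)+\eta(x-\varepsilon a)_i.$$

By (2.3), we can fix a large $M$ and a small $c>0$ so that the following hold for all $\eta\in[0,1]$ and all small $\varepsilon$.

- The new pieces are negative at $x_0,\dots,x_{N-1}$ and for $\|x\|\le c\varepsilon$.
- Only the $T_i$ are active at $x_N$ and within distance $c\varepsilon$ of $\varepsilon a$.
- Only the $T_i'$ are active within distance $c\varepsilon$ of $\varepsilon b$.

For $\eta=0$ the ratio of any two residuals is still at most $\kappa'$. The terms containing $\eta$ are $O(\eta\|x\|)$ for $\|x\|\ge c\varepsilon$. Hence we can fix a small $\eta>0$, independent of $\varepsilon$, for which $H$ is a $\kappa$-system and the Jacobians of $T$ and $T'$ are nonsingular.

Apply Lemma 2.2 to $x-\varepsilon b$ and to $x-\varepsilon a$. A step from $x_N$, or from the ball about $\varepsilon a$, ends at $\varepsilon b+O(\varepsilon^2)$. A step from the ball about $\varepsilon b$ ends at $\varepsilon a+O(\varepsilon^2)$. For small $\varepsilon$ the sequence alternates forever between these disjoint closed balls.

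All constants can be bounded effectively from the given data and finitely many matrices, and all choices can be made rational. □

A deterministic one-tape Turing machine is *mortal* if it halts from every state and every bi-infinite tape.

**Proposition 2.6** (Hooper [12]). *No algorithm decides whether a given Turing machine is mortal.*

Suppose that disjoint closed discs $B_s\subset R^2$, with centers $u_s$ and radii $r_s$, carry affine maps $\alpha_s$. A *disc step* takes $u\in B_s$ to $\alpha_s(u)$. It is *inner* if $\|u-u_s\|\le\frac23r_s$. Let $A_s$ be the $3\times3$ matrix with $A_s(1,u)=(1,\alpha_s(u))$. The next lemma adapts the standard planar encoding of machines (see [11]) to maps near the identity.

**Lemma 2.7.** *Given a machine and a rational $\delta>0$, one can compute rational discs in $\{\|u\|\le\delta\}$ and rational maps with $\|A_s-I\|\le\delta$ such that*

(I) *if the machine is mortal, the number of consecutive disc steps is bounded;*

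(II) *if the machine has a run of $J$ steps, there are $J$ consecutive inner disc steps.*

*Proof.* Let the alphabet be $\{0,\dots,m-1\}$, and put $b=10m$. Encode a word $a_0a_1\cdots$ by $\sum a_jb^{-j}\in[a_0,a_0+\frac1{10}]$. Encode a configuration in state $q$ by $o_q+(\xi,\zeta)$. Here $o_q$ is an anchor point, $\xi$ encodes the word to the left of the head read outward, and $\zeta$ encodes the word beginning at the head.

Suppose that an instruction applies in state $q$ to the symbol $j$ and writes $c$. For each symbol $i$, place a *primary* disc of radius $\frac14$ at $o_q+(i,j)$. Relative to the anchors of the old and new states, a right or left move acts on this disc by

$$(\xi,\zeta)\mapsto\big(c+\xi/b,\ b(\zeta-j)\big)\quad\text{or}\quad(\xi,\zeta)\mapsto\big(b(\xi-i),\ i+(c+\zeta-j)/b\big).\tag{2.4}$$

Runs give inner steps because $\sqrt2/10<1/6$. Conversely, decode any real $\xi$ as follows. If $|\xi-a|\le\frac14$ for a symbol $a$, its word is $a$ followed by the word of $b(\xi-a)$. Otherwise its word is $00\cdots$. On each primary disc, (2.4) performs the machine's instruction on the decoded words. Thus an infinite orbit gives an infinite run.

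The linear part of (2.4) is $\operatorname{diag}(b,1/b)^{\pm1}$. Using $b=\prod_{i=K}^{bK-1}(i+1)/i$ with $K$ large, factor it as $Q_l\cdots Q_1$, with diagonal factors close to $I$. Let $z_0$ be the center of the primary disc and $z_l$ its image. Introduce auxiliary discs of radius $b$ at new anchors $z_1,\dots,z_{l-1}$. On the disc about $z_{j-1}$ use the map $u\mapsto z_j+Q_j(u-z_{j-1})$. Place all anchors at least $10b$ apart.

A point of the primary disc passes within $b/4$ of each auxiliary center, and the composite map is (2.4). A step from an auxiliary disc can enter only the next auxiliary disc or, at the end, a primary disc. Hence (II) holds, and an infinite orbit still gives an infinite run. The sets of points admitting $J$ steps are compact and nested, so (I) follows. Finally, shrink the plane by a rational factor. This preserves the linear parts and makes the discs and translations as small as required. □

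## 3. The modified Levenberg-Marquardt method and the limits of its convergence

Throughout this section, $\chi=(\kappa-1)/(\kappa+1)$. We first give the sufficient condition.

**Theorem 3.1.** *Suppose that the pieces have Lipschitz gradients near a solution $x^\star$ and that $\Delta>2\chi$. Fix $0<c_1\le c_2$. Suppose that each $D_k$ is symmetric positive definite, has condition number at most $\kappa$, and satisfies*

$$c_1\|H(x_k)\|\le\|D_k\|\le c_2\|H(x_k)\|.\tag{3.1}$$

*Then (1.2) converges locally and Q-linearly to $x^\star$.*

For the damping (1.3), condition (3.1) holds if the $|\lambda_i^{(k)}|$ are bounded above and away from zero.

*Proof.* Let $x^\star=0$. It suffices to show that all admissible steps near $0$ contract the norm by a fixed factor less than one. Otherwise there are steps $x_m\mapsto x_m^+$, with matrices $V_m,D_m$, such that $t_m=\|x_m\|\to0$ and $\liminf\|x_m^+\|/t_m\ge1$.

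Pass to a subsequence on which the same pieces are selected and $h_m=x_m/t_m\to h$. For some $V\in\partial_\star H(0)$ we then have

$$V_m=V+O(t_m),\qquad H(x_m)=Vx_m+O(t_m^2),\qquad Vh=H'(0;h)\ne0.$$

By (3.1), we may also assume that $D_m/t_m$ tends to a positive definite matrix $D$ of condition number at most $\kappa$. The vector $y_m=x_m^+/t_m$ minimizes

$$t_m^{-1}\|V_my+b_m\|^2+(y-h_m)^T(D_m/t_m)(y-h_m),$$

where $b_m=H(x_m)/t_m-V_mh_m=O(t_m)$. At a fixed $y\in\ker V$ the first term tends to zero. Hence $y_m$ is bounded, $Vy_m\to0$, and $y_m$ tends to the $D$-orthogonal projection $\bar y$ of $h$ onto $\ker V$. In particular, $\|\bar y\|\ge1$.

Put $v=\bar y/\|\bar y\|$, and rescale $D$ so that $\|D-I\|\le\chi$. Since $v^TD(h-\bar y)=0$ and $\|h\|=\|v\|=1$,

$$0\le(\|\bar y\|-1)v^TDv=v^TD(h-v)\le-\tfrac12\|h-v\|^2+\chi\|h-v\|.\tag{3.2}$$

Thus $\Delta\le\|h-v\|\le2\chi$, a contradiction. □

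For scalar damping, $\chi=0$ and any positive gap suffices. Estimate (3.2) is a relative of the Kantorovich inequality and concerns a single step. To prove sharpness, we make it nearly an equality at every step of a cycle, using only diagonal matrices.

**Theorem 3.2.** *Let $\kappa>1$ and $0<\Delta_0<\min\{2\chi,\sqrt2\}$. For some $n$ there is a $\kappa$-system with gap $\Delta>\Delta_0$ for which the method with unit parameters is not locally convergent. Every matrix in $\partial_\star H(0)$ has rank at least $n-1$.*

*Proof.* Choose $t$ with $\Delta_0<t<\min\{2\chi,\sqrt2\}$, and choose $\chi'\in(t/2,\chi)$. Define $y,z\in\ell^2(\mathbb Z)$ by

$$y_i=(1+t)^i\ \ (i\le0),\qquad y_i=(1-t)^i\ \ (i>0),\qquad z_i=y_{i+1}.$$

Then $\|z\|=\|y\|$ and $z-y=tSy$, where $S$ is diagonal with entries $1$ for $i<0$ and $-1$ for $i\ge0$. Consequently,

$$\|z-y\|=t\|y\|<\|z+y\|,\qquad y^T(I+\chi'S)(z-y)=t(\chi'-t/2)\|y\|^2>0.$$

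Truncate $y$ to a long symmetric interval of $n$ indices, read cyclically. Perturb it slightly so that its circulant determinant is nonzero, and normalize it. Its cyclic shifts form a basis of unit vectors $p_k$, $k\in\mathbb Z/n$. With $c_k$ the corresponding shifts of the diagonal of $I+\chi'S$, we have

$$\|p_k\pm p_{k+1}\|>\Delta_0,\qquad \frac{p_{k+1}^T\operatorname{diag}(c_k)p_k}{p_{k+1}^T\operatorname{diag}(c_k)p_{k+1}}>1.\tag{3.3}$$

Let $\xi_k$ be the dual basis and $\phi=\sum_k|\xi_k|$, a maximum of $2^n$ linear forms. For $\beta$ slightly below $1-\chi'$, start with

$$f_i=\max\{\beta\phi,\ \max_k c_{k,i}\xi_k\}.$$

Perturb all pieces slightly and independently, keeping each piece $c_{k,i}\xi_k$ in the hyperplane of forms that vanish at $p_{k+1}$. Let $V_k$ be the matrix formed by these pieces.

For a generic perturbation, $\ker V_k=Rp_{k+1}$ and every other selection of pieces is nonsingular. To prove the latter, it suffices to show that its determinant is not identically zero. Each row ranges over a hyperplane or the whole dual space, and some two of these subspaces together span the dual space. Choose the other $n-2$ rows linearly independent. In the quotient by their span, the two remaining subspaces have nonzero images that span a plane, so the basis can be completed.

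Call the perturbed system $H^0$. Before the perturbation, $\beta\phi\le f_i\le(1+\chi')\phi$. Thus $H^0$ is a $\kappa'$-system with $\kappa'<\kappa$, if $\beta$ is close enough to $1-\chi'$ and the perturbation is small enough.

If $V_k$ is active at a unit vector $h$, then $(1-\chi')\xi_k(h)\ge\beta\phi(h)$ up to the perturbation. By the same choices, this forces $h$ to be as close to $p_k$ as we wish. Hence $\Delta>\Delta_0$.

Near $p_k$ only $V_k$ is active, and (3.3) gives $\Phi_{V_k}(p_k)=\gamma_kp_{k+1}$ with $\gamma_k>1$. Rescale the $p_k$ by positive factors so that all $\gamma_k$ equal their geometric mean $\gamma$. Take $\bar x_k=\gamma^kp_k$, $K_k=Rp_k$, $\Lambda=\gamma$, and $\tau(p_k)=1$ for all $k$. This gives chains of every length with one constant $C$, and Lemma 2.5 completes the proof. □

A finer invariant than $\Delta$ might still be hoped to characterize convergence. The next theorem rules out every decidable characterization.

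**Theorem 3.3.** *Fix a rational $\kappa>1$. From a Turing machine one can compute a rational $\kappa$-system in $R^{11}$ for which the method with unit parameters behaves as follows.*

(I) *If the machine is mortal, the method is locally convergent. Moreover, $\|x_{k+m}\|\le c\|x_k\|^2$ near $0$ for some constants $m,c$.*

(II) *Otherwise there are nonconvergent sequences starting arbitrarily near $0$.*

*Consequently, local convergence is undecidable for rational $\kappa$-systems in eleven variables.*

*Proof.* Two consecutive iterations will perform one disc step while enlarging the iterate.

*Step 1: the subspaces.* Choose a rational $\rho\in(0,\frac1{100}]$ with $(1+2\rho)/(1-2\rho)<\kappa$, and put

$$\nu=1+\tfrac32\rho^2,\qquad g=(1+2\rho^2)/\nu>1.$$

Apply Lemma 2.7 with a small $\delta<g-1$ that depends only on $\rho$. Constants in $O(\delta)$ depend only on $\rho$. A much smaller rational $\eta>0$ will be chosen after the discs are known.

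Write $x=(x',x'',z,\omega)\in R^3\times R^3\times R^3\times R^2$, and put $w=(x'+x'')/2$ and $y=(x'-x'')/2$. Triples are indexed by $0,1,2$. We write $\omega=(\omega_1,\omega_2)$ and set $\omega_0=0$. Define

$$L_s=(\nu gA_s-I)/(2\rho)=\rho I+O(\delta).$$

The rational symmetric matrix $2((\nu-1)I-L_s^TL_s)$ equals $\rho^2I+O(\delta)$. Take its $LDL^T$ factorization and absorb rational approximations to the square roots of the pivots into the triangular factor. This gives

$$2L_s^TL_s+M_s^T\operatorname{diag}(c_{s,l})M_s=2(\nu-1)I,\tag{3.4}$$

with rational $M_s=\rho I+O(\delta)$ and rational $c_{s,l}$ satisfying $|c_{s,l}-1|\le\eta$. Set

$$U=\{y=0,\ z=0,\ \omega=0\},\qquad E_s=\{y=L_sw,\ z=M_sw,\ \omega=0\}.$$

Each of these subspaces is parametrized by $w$. Write $[u]$ for the point of $U$ with $w=(1,u)$.

*Step 2: the pieces.* Define

$$\ell_1=w_0-y_0/\rho,\qquad\ell_2=y_0/\rho,\qquad \phi=\|w-y/\rho\|_1+\|y/\rho\|_1+\|z-y\|_1+\|\omega\|_1.$$

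Then $\phi$ is a norm and $|\ell_1|+|\ell_2|\le\phi$. We use the usual lifting of discs to planes that cut a paraboloid: let $\psi_{v,r}$ be the linear form on $R^3$ with

$$\psi_{v,r}(1,u)=1+\|u\|^2+r^2/2-\|u-v\|^2.\tag{3.5}$$

Choose a finite rational set $\Gamma\subset\{\|v\|\le\delta\}$ that comes within $r_s/2$ of every point of $\partial B_s$, for every $s$. Put

$$a_s=\psi_{u_s,r_s}(w-L_s^{-1}y),\qquad b_v=\psi_{v,0}(w-y/\rho)+\tfrac34\ell_2\quad(v\in\Gamma).$$

Let $\mathcal F$ consist of the forms $b_v$ and the $2^{11}$ linear forms whose maximum is $\frac34\phi$.

The $i$th residual of $H^0$ has the *type 0* pieces $F(x)+\eta x_i$, $F\in\mathcal F$. It also has one *type 1* piece for each $s$ and one *type 2* piece, listed in Table 1.

**Table 1:** The residual that damps each coordinate.

| Coordinate | Type 1 piece with index $s$ | Type 2 piece |
|---|---|---|
| $x'_l$ | $a_s+\eta\omega_l$ | $(1+2\rho)(\ell_2+\eta y_l)$ |
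| $x''_l$ | $a_s$ | $(1-2\rho)(\ell_2+\eta y_l)$ |
| $z_l$ | $c_{s,l}a_s+\eta(z-M_sL_s^{-1}y)_l$ | $\ell_2+\eta z_l$ |
| $\omega_l$, $l=1,2$ | $a_s+\eta(w-L_s^{-1}y)_l$ | $\ell_2+\eta\omega_l$ |

Let $Y_s$ and $Z$ be the matrices of the second and third columns. Since $\psi_{u_s,r_s}(1,0)\neq0$, the table gives $\ker Y_s=E_s$. It also gives $\ker Z=U$.

Suppose that $Y_s$ is active at a nonzero point of $U$ with parameter $w$. The damping is then $a_s$ on $x',x''$ and $c_{s,l}a_s$ on $z_l$. Hence the parameter $\tilde w$ of the projection onto $E_s$ minimizes

$$2\|\tilde w-w\|^2+2\|L_s\tilde w\|^2+\tilde w^TM_s^T\operatorname{diag}(c_{s,l})M_s\tilde w.$$

By (3.4), $\tilde w=w/\nu$. Wherever $Z$ is active, $\Phi_Z$ averages $x'_l$ and $x''_l$ with weights $1\pm2\rho$, so its value has parameter $w+2\rho y$. The two projections together act by

$$w\longmapsto(I+2\rho L_s)w/\nu=gA_sw.\tag{3.6}$$

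*Step 3: the active pieces.* Let $\Omega_j=\{x\ne0:\ell_j\ge0.7\phi\}$ for $j=1,2$. These cones are disjoint. For small $\delta$, and then small $\eta$, the following hold.

(i) $H^0$ is a homogeneous $\kappa'$-system with $\kappa'<\kappa$. Every selection consisting only of type 0 pieces is nonsingular.

(ii) For $j=1,2$, a type $j$ piece can be active at $x\ne0$ only if $x\in\Omega_j$. No piece of type 0 or type $j$ vanishes at a point of $\Omega_j$.

(iii) At $[u]$, a type 1 piece with index $s$ can be active only if $u\in B_s$. If $\|u-u_s\|\le\frac23r_s$, these pieces exceed all others by a fixed positive margin.

(iv) At the point of $E_s$ with $w=(1,u)$ and $\|u\|\le\delta$, the type 2 pieces exceed all others by a fixed positive margin.

For (i), the residuals differ only through the factors $1\pm2\rho$, up to terms $O(\eta)\phi$, and each is at least $0.74\phi$. A type 0 matrix has the form $B+\eta I$, with finitely many possible $B$.

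For (ii), every piece is within $\phi/30$ of its model. The models are $\ell_1$ for type 1, $\ell_2$ for type 2, and either $\ell_1+\frac34\ell_2$ or a linear piece of $\frac34\phi$ for type 0. Since $0.74-\frac1{30}>0.7$, the first assertion follows. On $\Omega_j$, each model of type 0 or $j$ has absolute value at least $(\frac34\cdot0.7-0.3)\phi>\phi/30$. This proves the second.

For (iii), consider the concave function $u\mapsto a_s([u])-\max_vb_v([u])$. By (3.5), it is at least $r_s^2/18$ for $\|u-u_s\|\le\frac23r_s$ and at most $-r_s^2/4$ on $\partial B_s$. Concavity extends the latter bound to the exterior of $B_s$. On the inner disc, $a_s$ also exceeds every other $a_{s'}$ by at least $r_s^2/18$, since the discs are disjoint. There we also have $a_s\geq1$, $\frac34\phi=\frac34+O(\delta)$, and $\ell_2=0$. These comparisons survive for small $\eta$, because by (ii) only the bounded set of $u$ with $[u]\in\Omega_1$ matters.

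For (iv), we have $\ell_1=O(\delta)$, while $\ell_2$ and $\phi$ equal $1+O(\delta)$. The type 2 pieces therefore exceed $0.9$, and all others are below $0.8$.

*Step 4: runs give chains.* Let $u^0,\dots,u^J$ be joined by inner disc steps with indices $s_0,\dots,s_{J-1}$. Put $\bar x_{2j}=g^j[u^j]$ and $K_{2j}=U$. Let $\bar x_{2j+1}$ be the point of $K_{2j+1}=E_{s_j}$ with parameter $g^j(1,u^j)/\nu$. By (3.6), (iii), and (iv), this is a chain of length $2J$ with

$$\gamma=\sqrt g,\qquad\Lambda=\sqrt{g(1+\delta)}<\gamma^2,\qquad\tau=w_0.$$

Its constant $C$ can be computed from the pieces and the margins, independently of the run. Let $H$ be the system given by Lemma 2.5. Lemma 2.7 shows that

$$\text{a run of }J\text{ steps gives a nonconvergent sequence with }\|x_0\|\le Cg^{-J}.\tag{3.7}$$

This proves (II).

*Step 5: mortality gives convergence.* Near $0$ the iterations for $H$ and $H^0$ coincide. Fix $m$, and suppose that no estimate $\|x_m\|\le c\|x_0\|^2$ holds near $0$. Then there is a sequence of orbits with $x_0\to0$ and $\|x_m\|/\|x_0\|^2\to\infty$. The first bound in (2.2) gives $\|x_{k+1}\|/\|x_k\|^2\to\infty$ for every $k<m$.

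Pass to a subsequence on which the selected pieces are fixed and $x_k/\|x_k\|\to h_k$. By (2.2),

$$V_k\in\partial_\star H^0(h_k),\qquad V_kh_{k+1}=0\qquad(k<m).$$

Moreover, $h_{k+1}$ is the normalization of $\Phi_{V_k}(h_k)$ whenever that vector is nonzero.

Each $V_k$ is singular, so (i) and (ii) give $h_k\in\Omega_1\cup\Omega_2$ for $k<m$. For $k<m-1$, property (ii) and $V_kh_{k+1}=0$ then show that $V_k$ has no type 0 row and that $h_k,h_{k+1}$ lie in different cones.

Within this range of indices, let $h_k\in\Omega_2$. Then $V_k=Z$, so $h_{k+1}\in U\cap\Omega_1$ is a positive multiple of some $[u]$. By (iii), $u\in B_s$ and $V_{k+1}=Y_s$ for a single $s$. By (3.6), $h_{k+3}$ is a positive multiple of $[\alpha_s(u)]$. We obtain at least $m/2-3$ consecutive disc steps.

For a mortal machine and large $m$, this contradicts Lemma 2.7. So the quadratic estimate holds for some $m$. Together with the first bound in (2.2), it proves (I). Undecidability follows from Proposition 2.6. □

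**Corollary 3.4.** *Fix a rational $\kappa>1$ and unit parameters. There is no computable function $r:\mathbb N\to\mathbb Q_{>0}$ with the following property: for every rational $\kappa$-system in $R^{11}$ of encoding length $L$ on which the method is locally convergent, it converges whenever $\|x_0\|\le r(L)$.*

*Proof.* Given a machine, construct $H$ as above and compute $J$ with $Cg^{-J}<r(L)$. By (I) and (3.7), the machine would be mortal exactly when it has no run of $J$ steps. This is a finite check, contrary to Proposition 2.6. □

*Remark 3.5.* Along the nonconvergent sequences above, $\partial_\star H(x_k)$ is a singleton, so no rule for breaking ties removes them. We have not settled the endpoint $\Delta=\min\{2\chi,\sqrt2\}$ or the exact threshold in a fixed dimension. We do not claim that eleven variables are necessary.

## 4. Numerical example

Failure of convergence is not confined to special starting points or to unit parameters.

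**Example 4.1.** Put $a=2x_1-x_2$ and $b=x_2-x_1$, and consider

$$f_1=\max\{9a,-9a,b,-b\}=0,\qquad f_2=\max\{3a,-3a,b,-b\}=0.\tag{4.1}$$

The only solution is $0$. A classical step satisfies

$$\|x_+\|^2\le\sigma_kx^T(V^TV+\sigma_kI)^{-1}x\le\|x\|^2-\frac{\|H(x)\|^2}{\|V\|^2+\sigma_k}.$$

Hence the classical method with bounded $\sigma_k>0$ converges Q-linearly from every point.

**Proposition 4.2.** *For any fixed $\lambda_1,\lambda_2>0$, the method (1.2)–(1.3) for (4.1) fails to converge from Lebesgue almost every starting point.*

*Proof.* Any limit $x$ satisfies $V^TH(x)=0$ for some $V\in\partial_\star H(x)$. Since $H(x)=Vx$, it must be $0$. Put $\beta=\lambda_2/\lambda_1$, $u=(1,1)^T$, and $v=(1,2)^T$. Lemma 2.2 describes the three kinds of steps near $0$.

(A) Both rows use $a$. Then $|b|\le3|a|$ and

$$x_+=\frac{3x_1+2\beta x_2}{3+4\beta}\,v+O(\|x\|^2).$$

The step preserves $3x_1+2\beta x_2$ exactly, because $v^TD(x_+-x)=0$.

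(B) Both rows use $b$. Then $|b|\ge9|a|$ and

$$x_+=\frac{x_1+\beta x_2}{1+\beta}\,u+O(\|x\|^2).$$

(C) The first row uses $a$ and the second uses $b$. Then $3|a|\le|b|\le9|a|$ and $x_+=O(\|x\|^2)$.

In (B) and (C), the coordinates $x_1=a+b$ and $x_2=a+2b$ have the same sign and are comparable in size to $\|x\|$. In (C), the entries of $e=D(x-x_+)$ therefore have the same sign. The equation $V^TVx_+=e$ reads $(81a_+,b_+)=(e_1+e_2,e_1+2e_2)$, so the next step is of kind (B).

After a step of kind (B), the iterate is $tu+O(t^2)$ with $t\ne0$. As long as the iterates are small, (A) and (B) then alternate, and each pair multiplies $t$ by $G+O(t)$, where

$$G=\frac{(3+2\beta)(1+2\beta)}{(3+4\beta)(1+\beta)}=1+\frac{\beta}{(3+4\beta)(1+\beta)}>1.\tag{4.2}$$

A convergent sequence thus either reaches $0$ or eventually takes only steps of kind (A). In both cases it meets the line $3x_1+2\beta x_2=0$.

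On each of finitely many open sectors, the iteration map is rational, and its derivative tends to $I$ at infinity along rays. Its Jacobian determinant is therefore nonzero almost everywhere, so preimages of null sets are null. The starting points whose sequences meet the line form a null set. □

Table 2 lists exact limiting values of the two-step factor. The last row uses the parameters of the experiments in [1]. The example also shows that [1, Theorem 3.2] does not hold without a regularity hypothesis.

**Table 2:** Limiting two-step factor for Example 4.1.

| Damping | Factor |
|---|---|
| Classical, $\sigma_k=\lVert H(x_k)\rVert$ | $9/10$ |
| (1.3), $\lambda=(1,1)$ | $15/14$ |
| (1.3), $\lambda=(0.01,1)$ | $40803/40703$ |
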